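# The Smoothness Constant of Semidiscrete Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidiscrete flow matching pairs Gaussian noise with $N$ data points through a Laguerre diagram, which is fitted by maximizing a concave semidual. Mousavi-Hosseini et al. (2025) bound the smoothness constant of this problem by $O(d^{1/4}/\delta)$, where $\delta$ is the separation of the data. They tune their learning rate, however, on the guess that it is of order $1/N$. The true value is set by the thinnest cell, and we determine how thin that cell can be. Let $\kappa$ be the ratio of the diameter of the data to $\delta$. For every dataset, in every dimension, the Hessian at the optimum has norm at most $(\kappa\log N)^{O(\log\log N)}/(N\delta)$. This improves the known bounds by a factor $N^{1-o(1)}$ whenever $\kappa=N^{o(1)}$. The exponent cannot be made constant, even for cells of exactly equal mass. Over all potentials in dimension $d$, the best exponent of $\kappa$ is $\log_2 d+O(1)$. When $\kappa=N^{o(1)}$, it follows that the semidual has condition number $N^{o(1)}$ near its maximum, and that inner product search to accuracy $\delta N^{-o(1)}$ nearly preserves the weight of every data point.

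## 1 Introduction

Flow matching (Lipman et al., 2023) learns a velocity field from pairs of noise and data. Choosing the pairs by optimal transport (OT) straightens the flow (Pooladian et al., 2023; Tong et al., 2024). The SD-FM method of Mousavi-Hosseini et al. (2025) does this for the whole dataset at once. It fits a potential $g\in\mathbb R^N$ that cuts Gaussian space into $N$ Laguerre cells of equal mass. It then sends each noise vector to the owner of its cell by a maximum inner product search (MIPS).

**A Gap of Order $N$.** The convergence proof for SD-FM bounds the Hessian of the semidual through the Gaussian perimeter of a cell, which is at most $4d^{1/4}$ for any convex set (Ball, 1993). The experiments rest on a different estimate. Appendix C.1 of that paper argues from typical magnitudes that the smoothness constant should be about $1/N$, and sets the learning rate accordingly.

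For this to be right, every cell of mass $1/N$ must have perimeter about $1/N$. Convexity does not ensure it, since a slab of mass $1/N$ can have perimeter of order one. We therefore ask:

> *Can one cell of an equal-mass Laguerre diagram be much thinner than the average cell?*

**Thin Cells Need Crowded Surroundings.** Suppose that the owner of a thin cell comes within $h$ of winning the MIPS on a region as heavy as $M$ cells. We show that it then comes within roughly $\kappa h$ of winning on a region as heavy as $M^2$ cells. This can happen only about $\log_2\log N$ times before the mass runs out. Our examples show that it can happen that many times. After reviewing the background in Section 2,

- We prove in Section 3 that the perimeter of every cell is at most $(\kappa\log N)^{O(\log\log N)}$ times the largest cell mass, for all potentials and dimensions. For bounded $\kappa$ the factor is polylogarithmic.
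- We show in the same section that our exponent of $\kappa$ in dimension $d$ is optimal up to an additive constant. For exactly equal masses it is optimal up to a constant factor.
- We derive in Section 4 consequences for entropic regularization, step sizes and inexact MIPS.

## 2 Background and related work

**Semidiscrete optimal transport.** Let $\mu=\mathcal N(0,I_d)$ and let $y_1,\dots,y_N\in\mathbb R^d$ be distinct, with $N\ge2$ and uniform weights $b=\mathbf 1/N$. Put
$$\delta=\min_{j\ne k}|y_j-y_k|,\qquad R=\max_{j,k}|y_j-y_k|,\qquad \kappa=R/\delta,\qquad \ell=\log(eN).$$
The symbol $\lesssim$ hides universal constants. A potential $g$ defines scores, cells and masses by
$$a_j(x)=g_j+\langle x,y_j\rangle,\qquad \mathcal L_j=\{a_j=\max\nolimits_k a_k\},\qquad m_j(g)=\mu(\mathcal L_j).$$
The semidual for the cost $-\langle x,y\rangle$ is $F_0(g)=\langle b,g\rangle-\int\max_j a_j\,d\mu$ (Genevay et al., 2016). It is concave with gradient $b-m(g)$. Its maximizer $g^\star$ is unique up to an additive constant and satisfies $m(g^\star)=b$.

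For $\varepsilon>0$, replacing the maximum by $\varepsilon\log\sum_jb_je^{a_j/\varepsilon}$ gives $F_\varepsilon$. We write its gradient as $b-m_\varepsilon(g)$.

**The Hessian and the perimeters.** Call $g$ *regular* if no cell has dimension exactly $d-1$. This holds outside a finite union of hyperplanes, and it holds whenever all masses are positive. Let $A_{jk}$ be the Gaussian surface measure of $\mathcal L_j\cap\mathcal L_k$, and let $P_j=\sum_{k\neq j}A_{jk}$ be the perimeter of cell $j$.

The map $m$ is Lipschitz. At a regular $g$ its derivative $H=-\nabla^2F_0$ is the Laplacian of the graph with weights $A_{jk}/|y_j-y_k|$ (Kitagawa et al., 2019). Hence
$$\frac{\max_jP_j}{R}\le\max_jH_{jj}\le\|H\|_{\rm op}\le2\max_jH_{jj}\le\frac{2\max_jP_j}{\delta}.\tag{2.1}$$

**Reverse isoperimetry.** Ball's bound has the right order for general convex sets (Nazarov, 2003). For polyhedra with $N$ facets, Nazarov proved the bound $O(\sqrt{\log N})$; see Klivans et al. (2008) and Chernozhukov et al. (2017). De et al. (2023) bound the growth of Gaussian measure under dilation by $O(\log N)$ for such polyhedra containing the origin.

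These estimates do not scale with the mass of the set. They give $\|H\|_{\rm op}\lesssim\min\{d^{1/4},\sqrt\ell\}/\delta$, the best general bound we know of. Proposition 7 below is a counterpart of the dilation bound that does scale with the mass.

**Regularity of transport.** Kitagawa et al. (2019) and Bansil and Kitagawa (2020) prove spectral and stability estimates for Laguerre diagrams. Their estimates lose powers of $N$ and have dimension-dependent constants. More recent work treats stochastic optimization (Genans et al., 2025) or large-batch asymptotics (Jeon, 2026), or assumes anti-concentration and curvature conditions (Xia et al., 2026).

Our argument borrows from Monge–Ampère theory the comparison between the volume of a section and the size of its gradient image (Caffarelli, 1990; Mooney, 2015). Our maximum principle is modelled on that of Pogorelov (1978). Our examples are inspired by the singular solutions of Pogorelov (1978) and Caffarelli (1993).

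## 3 Smoothness of the Semidual

**The Average Cell.** The divergence theorem gives
$$\sum_{j<k}A_{jk}|y_j-y_k|=\sum_j\int_{\mathcal L_j}\langle x,y_j-y_1\rangle\,d\mu\le R\sqrt{2\log N}.$$
The average perimeter is therefore $O(\kappa\sqrt\ell/N)$. At $g^\star$, Gaussian isoperimetry also gives $P_j\gtrsim\sqrt\ell/N$ for every $j$. So the $1/N$ guess describes the average cell. By (2.1), smoothness depends on the worst cell, and the identity above allows that cell to carry a constant share of the total.

**The Worst Cell.** For a sufficiently large universal constant $C$, define
$$Q=C\kappa\ell^6,\qquad D=\max\Big\{1,\frac{\log N}{\log Q}\Big\},\qquad \Lambda=\min\big\{Q^{\,4+\log_2D},\ Q^{\,121\kappa^2}\big\}.$$

**Theorem 1.** *For every dataset, every regular $g$ and every $j$,*
$$P_j(g)\le\Lambda\|m(g)\|_\infty,\qquad\text{and hence}\qquad\|\nabla^2F_0(g)\|_{\rm op}\le\frac{2\Lambda}{\delta}\|m(g)\|_\infty .$$
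*In particular, $\|\nabla^2F_0(g^\star)\|_{\rm op}\le2\Lambda/(N\delta)$.*

The theorem covers three regimes.

- If $\kappa=N^{o(1)}$, then $D\to\infty$ and $\Lambda\le N^{(4+\log_2D)/D}=N^{o(1)}$. Together with the isoperimetric lower bound, this shows that every optimal cell has perimeter $N^{-1+o(1)}$, uniformly in $d$.
- If $\kappa$ is bounded, then $\Lambda$ is polylogarithmic in $N$.
- A packing argument gives $N\le(1+2\kappa)^d$, so $D\le d$. For fixed $d$ and $\kappa\to\infty$, this yields $\Lambda\le\kappa^{\log_2d+4+o(1)}$.

**Sharpness.** The growth of the exponent is necessary.

**Theorem 2.**

*(a) Fix $d\ge3$. There are datasets in $\mathbb R^d$ with $\kappa\to\infty$, and regular potentials $g$, for which*
$$\max_jP_j(g)\ge\kappa^{\log_2d-2-o(1)}\,\|m(g)\|_\infty .$$

*(b) There are universal constants $c,n_0>0$ with the following property. For every power of two $d\ge8$ and every integer $n\ge n_0$, some dataset in $\mathbb R^d$ has $n^{d/2}\le N\le2n^{d/2}$, $\kappa\le d^{3/2}n$, and*
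$$\max_jP_j(g^\star)\ge\frac{(cn)^{(\log_2d-2)/4}}{N}.$$

Part (a) and Theorem 1 place the optimal exponent of $\kappa$ between $\log_2d-2$ and $\log_2d+4$. By (2.1), passing from the perimeter to $\delta\|H\|_{\rm op}$ changes this exponent by at most one.

In part (b), fix a large $d$ and let $n\to\infty$. It follows that no polynomial in $\kappa$, $d$ and $\log N$ bounds $N\delta\|\nabla^2F_0(g^\star)\|_{\rm op}$.

## 4 Consequences for semidiscrete flow matching

**Entropic Regularization.** The usual smoothness bound $1/\varepsilon$ diverges as $\varepsilon\to0$. Theorem 1 gives a bound that is uniform in $\varepsilon$.

**Corollary 3.** *For all $\varepsilon>0$ and all $g$, $\ \|\nabla^2F_\varepsilon(g)\|_{\rm op}\le40\,\ell\Lambda\,\|m_\varepsilon(g)\|_\infty/\delta$.*

**Step Size and Conditioning.** SD-FM monitors the criterion $\chi^2(m(g)\,\|\,b)=N|m(g)-b|^2$. Let $\mathcal G$ be the set of potentials with $1/(2N)\le m_j(g)\le2/N$ for all $j$.

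**Corollary 4.** *On $\mathcal G$, the restriction of $H$ to $\mathbf 1^\perp$ has condition number at most $32\pi(\kappa\Lambda)^2$. The update*
$$g\leftarrow g+\frac{N\delta}{8\Lambda}\,\nabla F_0(g)$$
*maps $\mathcal G$ into itself and multiplies $\chi^2(m(g)\,\|\,b)$ by at most $1-1/(64\pi\kappa^2\Lambda^2)$.*

When $\kappa=N^{o(1)}$, steps of size $\delta N^{1-o(1)}$ are therefore stable on $\mathcal G$. They reach $\chi^2\le\tau$ in $N^{o(1)}\log(1/\tau)$ iterations.

**Inexact Search.** Mousavi-Hosseini et al. (2025) suggest approximate MIPS as a way to lower the cost of pairing. One risk is that search errors erase a thin cell, so that its owner is never used in training.

**Corollary 5.** *Take $g=g^\star$. Consider any rule, possibly randomized, that returns an index whose score is within $\zeta$ of the maximum. On Gaussian input it returns each index $j$ with a probability $\tilde m_j$ satisfying*
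$$|N\tilde m_j-1|\le e^{\Lambda\zeta/\delta}-1 .$$

For $\kappa=N^{o(1)}$, an accuracy $\zeta=\delta N^{-o(1)}$ keeps every weight within a factor $1+o(1)$ of its target. The bounds of Section 2 guarantee this only for $\zeta\ll\delta/N$.

### Limitations and Discussion

We have not optimized the constants or the power of $\ell$. Theorem 1 explains a scaling law, but it is not numerically useful at $N\approx10^6$. Corollary 4 is local and uses exact gradients. For equal masses, we locate the coefficient of $\log_2d$ in the exponent only between $1/4$ and $1$. We do not claim that the exponent $O(\kappa^2)$ is optimal.

Near-duplicates make $\kappa$ large, but the perimeter bound tolerates them. One may take $\delta$ to be any scale in $(0,R]$, and replace $\|m\|_\infty$ by the largest mass assigned to a subset of the data of diameter less than $\delta$. The bound on $P_j$ with factor $Q^{4+\log_2D}$ then still holds; see the end of Appendix A.2.

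### Conclusion

The $1/N$ scale used to tune SD-FM is correct up to subpolynomial factors for every dataset of subpolynomial aspect ratio. Convexity of the cells does not explain it. It holds because a very thin cell would force some other cell to be too heavy. In dimension $d$, the worst-case loss in this mechanism is $\kappa^{\log_2d+O(1)}$.

## A Omitted Proofs

Besides Gaussian concentration and integration by parts, we use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A real log-concave random variable $W$ satisfies $(\mathbb EW^2)^{1/2}\lesssim\mathbb E|W|$ (Borell, 1974).

### A.1 Properties of Polyhedral Tilts of the Gaussian

We first show that a Gaussian confined by a steep polyhedral function is narrow in the direction of a typical gradient. The direct argument loses a factor $d$. The following lemma lets us replace that factor by a power of $\ell$.

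**Lemma 6.** *Let $\mathcal K$ be an intersection of at most $N$ halfspaces with $\mu(\mathcal K)\ge1/(2N)$. Let $s=\ell/(\ell+1)$, and let $\Pi$ be the Euclidean projection onto $s\mathcal K$. For $G\sim\mu$, put $v=G-\Pi G$, and let $k$ be the codimension of the smallest face of $s\mathcal K$ containing $\Pi G$. Then*
$$\mathbb E|v|^2\lesssim\ell,\qquad\mathbb Ek=\mathbb E\langle G,v\rangle\lesssim\ell^2 .$$

*Proof.* For $t\in[1,2]$, define $v_t,k_t$ in the same way for $\mathcal K/t$. Almost everywhere, the Jacobian of $v_t$ is the orthogonal projection onto the normal space of the face. Integration by parts gives $\mathbb E\langle G,v_t\rangle=\mathbb Ek_t$, as in Meyer and Woodroofe (2000).

That normal space contains $v_t$ and is spanned by $k_t$ of the $N$ normals. Let $\Xi$ be the maximum of $|\mathrm{proj}_EG|^2/\dim E$ over all nonzero subspaces $E$ spanned by normals. A union bound and the chi-squared moment generating function give
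$$\mathbb P(\Xi>z)\le\sum_{j\ge1}\big(\sqrt2\,Ne^{-z/4}\big)^j,$$
so $\mathbb E\Xi^2\lesssim\ell^2$. Since $\langle G,v_t\rangle\le\sqrt{k_t\Xi}\,|v_t|$, two applications of Cauchy–Schwarz yield
$$\mathbb Ek_t\le\mathbb E[\Xi|v_t|^2]\lesssim\ell\,(\mathbb E|v_t|^4)^{1/2}\lesssim\ell\,(1+\mathbb E|v_t|^2).\tag{A.1}$$
The last step uses concentration of the $1$-Lipschitz function $|v_t|$.

Set $f(t)=1+\mathbb E\operatorname{dist}(tG,\mathcal K)^2=1+t^2\,\mathbb E|v_t|^2$. Concentration and $\mu(\mathcal K)\ge1/(2N)$ give $f(1)\lesssim\ell$. By (A.1),
$$f'(t)=2t\,\mathbb E\langle G,v_t\rangle\lesssim\ell f(t).$$
Thus $f(1+1/\ell)\lesssim\ell$. This is the first claim, and (A.1) gives the second. ∎

**Proposition 7.** *Let $u\ge0$ be an $N^3$-Lipschitz maximum of at most $N$ affine functions, with $Z=\int e^{-u}d\mu\ge1/N$. Let $X\sim e^{-u}\mu/Z$ have mean $\bar x$ and covariance $\Sigma$. Then:*

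1. *$\mathbb E\nabla u(X)=-\bar x$ and $|\bar x|^2\le2\ell$, and at most $4\ell$ eigenvalues of $\Sigma$ are $\le1/4$.*
2. *$\operatorname{tr}(I-\Sigma)\lesssim\ell^4$.*
3. *$\mathbb E|\Sigma^{1/2}\nabla u(X)|\le C_0\ell^4$ for a universal constant $C_0$.*

*Proof.* **Part 1.** The relative entropy of $X$ with respect to $\mu$ is $-\mathbb Eu(X)-\log Z$. For a given mean and covariance, the Gaussian minimizes this entropy. Writing $\sigma_a^2$ for the eigenvalues of $\Sigma$, we get
$$\mathbb Eu(X)+\tfrac12|\bar x|^2+\tfrac12\sum_a(\sigma_a^2-1-\log\sigma_a^2)\le\log N.\tag{A.2}$$
All terms are nonnegative, and an eigenvalue $\le1/4$ contributes more than $1/4$. Integration by parts gives $\mathbb E[X+\nabla u(X)]=0$, which completes part 1. It also gives
$$\operatorname{tr}(I-\Sigma)=\mathbb E\langle X-\bar x,\nabla u(X)\rangle=\mathbb E\langle X,\nabla u(X)\rangle+|\bar x|^2.\tag{A.3}$$

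**Part 2.** The function $u_s(x)=s\,u(x/s)$ is jointly convex in $(s,x)$ for $s>0$. Hence $\phi(s)=\log\int e^{-u_s}d\mu$ is concave. Moreover $\phi(1)\le0$ and $\phi'(1)=\mathbb E[\langle X,\nabla u(X)\rangle-u(X)]$. We bound this derivative by bounding $\phi(s)$ from below at $s=\ell/(\ell+1)$.

The polyhedron $\mathcal K=\{u\le\log 2N\}$ has measure at least $Z-1/(2N)\ge1/(2N)$, so Lemma 6 applies. Put $\lambda=N^{-3}$ and $\Phi=\lambda\,\mathrm{id}+(1-\lambda)\Pi$. This map is Lipschitz and strongly monotone, so it is a bijection of $\mathbb R^d$. Its Jacobian determinant at $G$ is $\lambda^k$.

Since $\Phi(G)=\Pi G+\lambda v=G-(1-\lambda)v$ and $\mathbb E\langle G,v\rangle\ge0$, we have
$$u_s(\Phi(G))\le\log2N+|v|,\qquad\mathbb E\big[|\Phi(G)|^2-|G|^2\big]\le\mathbb E|v|^2 .$$
Change variables by $\Phi$ and apply Jensen's inequality:
$$-\phi(s)\le\log2N+\mathbb E|v|+\tfrac12\mathbb E|v|^2+3\log N\cdot\mathbb Ek\lesssim\ell^3 .$$
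By concavity, $\phi'(1)\le-\phi(s)/(1-s)\lesssim\ell^4$. Part 2 now follows from (A.2) and (A.3).

**Part 3.** Let $X'$ be an independent copy of $X$. By convexity,
$$B=u(X')-u(X)-\langle\nabla u(X),X'-X\rangle\ge0,$$
and $\mathbb EB=\operatorname{tr}(I-\Sigma)$ by (A.3). With $W=u(X')-B$, we have
$$\langle\nabla u(X),X'-\bar x\rangle=W-\mathbb E[W\mid X].$$
Given $X$, the left side is log-concave with standard deviation $|\Sigma^{1/2}\nabla u(X)|$. Therefore
$$\mathbb E|\Sigma^{1/2}\nabla u(X)|\lesssim\mathbb E|W|\le\mathbb Eu(X)+\mathbb EB\lesssim\ell^4.\qquad∎$$

### A.2 The Upper Bound

Scaling $y$ and $g$ by the same factor leaves the cells unchanged, so assume $\delta=1$ and $R=\kappa$. Put $p=\|m(g)\|_\infty\ge1/N$. Each facet has surface measure at most one, so
$$P_j\le N\le N^2p.\tag{A.4}$$
This proves Theorem 1 when $Q>N$. From now on assume $Q\le N$, so that $\kappa\le N$. Define
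$$u_i=\max_ja_j-a_i,\qquad Z_i(\beta)=\int e^{-\beta u_i}d\mu,\qquad\mu_{i,\beta}=e^{-\beta u_i}\mu/Z_i(\beta).$$
The function $u_i$ is nonnegative, $\kappa$-Lipschitz and zero on $\mathcal L_i$. Its gradient on $\mathcal L_j$ is $y_j-y_i$.

The first lemma uses Nazarov's device of building a prism over each facet.

**Lemma 8.** *If $\beta\ge\ell$, then $P_i\le p+e^4\kappa\beta Z_i(\beta)$.*

*Proof.* If $\mathcal L_i$ has empty interior, then $P_i=0$ by regularity. Otherwise each facet $\mathcal F$ lies in a hyperplane $\langle x,\nu\rangle=c$, with $\nu$ its outer unit normal. The facets with $c>2\sqrt{\log N}$ have total surface measure at most $1/N\le p$.

For the remaining facets, consider the prisms $\operatorname{relint}\mathcal F+(0,h]\nu$ with $h=1/(\kappa\beta)\le1/\ell$. They are disjoint by convexity, and $\beta u_i\le1$ on them. Along a prism the Gaussian density drops by a factor of at most $e^{ch+h^2/2}\le e^3$. Hence $Z_i(\beta)\ge e^{-4}h(P_i-p)$. ∎

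The next lemma is the main step. Part (a) is the squaring described in the introduction. Part (b) says that most cells surrounding a thin cell are thin as well.

**Lemma 9.** *Let $0<\eta\le1/4$ and $q=C_1\kappa\ell^6/\eta^3$, where $C_1$ is a large universal constant. Suppose that $3\ell q\le\beta\le N^2$ and $Z_i(\beta)\ge2p$. Let $J$ be the index of the cell containing $X\sim\mu_{i,\beta}$. Then*
$$\text{(a)}\quad\frac{Z_i(\beta/q)}p\ge\Big(\frac{Z_i(\beta)}p\Big)^2,\qquad\qquad\text{(b)}\quad\mathbb P\big(Z_J(\beta/q)\ge2p\big)\ge1-2\eta .$$

*Proof.* Apply Proposition 7 to $\beta u_i$, and set
$$\beta'=\frac\beta q,\qquad w=\frac1{\kappa\beta'},\qquad\theta=\frac{2C_0\ell^4}{\eta\beta},\qquad\alpha=\sqrt{\frac{8\ell}\eta},\qquad r=\Big\lceil\frac{e^2}\eta\Big\rceil .$$
For large $C_1$ we have $4\theta\le w\le1/(3\ell)$. Choose an orthonormal eigenbasis of $\Sigma$. Let $e_1,\dots,e_k$ be its members with $\sigma_a\le4\theta$, and let $E$ be their span. Part 1 of Proposition 7 gives $k\le4\ell$.

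*Counting cells.* Let $I=\{j:|\Sigma^{1/2}(y_j-y_i)|\le\theta\}$. By part 3 and Markov's inequality, $\mathbb P(J\notin I)\le\eta/2$. Every $j\in I$ satisfies
$$|\mathrm{proj}_{E^\perp}(y_j-y_i)|\le\tfrac14,\qquad|\langle y_j-y_i,e_a\rangle|\le\theta/\sigma_a\quad(a\le k).$$
The second condition defines a box in $E$. Cover it by $M=\prod_an_a$ cubes of side $1/(2\sqrt k)$, where
$$n_a=\lceil4\sqrt k\,\theta/\sigma_a\rceil\le8\sqrt k\,\theta/\sigma_a ,$$
and take $M=1$ if $k=0$. The points $y_j-y_i$ with $j\in I$ that lie over one cube form a set of diameter less than one. Hence
$$|I|\le M,\qquad\sum_{j\in I}m_j\le Mp.\tag{A.5}$$

Define the cylinder $\mathcal C=\{x:|\langle x-\bar x,e_a\rangle|<\alpha\sigma_a\text{ for all }a\le k\}$. Chebyshev's inequality gives $\mathbb P(X\notin\mathcal C)\le k/\alpha^2\le\eta/2$. Thus $\Omega=\mathcal C\cap\bigcup_{j\in I}\mathcal L_j$ has $\mu_{i,\beta}(\Omega)\ge1-\eta$, and
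$$Mp\ge\mu(\Omega)\ge\int_\Omega e^{-\beta u_i}d\mu\ge\tfrac34Z_i(\beta).\tag{A.6}$$
In particular $M>1$, so $k\ge1$.

*Translating the cylinder.* Consider the vectors $\xi=\sum_a2\alpha\sigma_at_ae_a$ with $t_a\in\{0,\dots,rn_a-1\}$. There are $r^kM\ge rM$ of them, and the translates $\mathcal C+\xi$ are disjoint. For large $C_1$,
$$|\xi|\le16k\alpha r\theta\le\frac{C_1\ell^6}{\eta^3\beta}=w .$$
For $x\in\mathcal C$ we also have $|\mathrm{proj}_E(x-\bar x)|\le4\sqrt k\,\alpha\theta\le w$. It follows that
$$\langle x,\xi\rangle+\tfrac12|\xi|^2\le\big(\sqrt{2\ell}+\tfrac32w\big)w\le1,\qquad\beta'u_j(x+\xi)\le\beta'u_j(x)+1 .$$
Summing over the translates gives, for every $j$,
$$Z_j(\beta')\ge e^{-2}rM\int_\Omega e^{-\beta'u_j}d\mu\ge\frac M\eta\int_\Omega e^{-\beta'u_j}d\mu.\tag{A.7}$$

*Conclusion.* Take $j=i$ in (A.7). Since $\beta'\le\beta$, (A.6) bounds both $M$ and the integral from below. We obtain $Z_i(\beta')\ge4\,(3/4)^2Z_i(\beta)^2/p$, which proves (a).

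If $Z_j(\beta')<2p$, then (A.7) gives $\mu(\Omega\cap\mathcal L_j)\le2p\eta/M$, because $u_j=0$ on $\mathcal L_j$. Hence $\mu_{i,\beta}(\Omega\cap\mathcal L_j)\le\eta/M$. Sum over the at most $M$ such indices in $I$, and add $\mu_{i,\beta}(\Omega^c)\le\eta$. This proves (b). ∎

**Proof of Theorem 1.** Take $C=64C_1$, so that $Q$ is the value of $q$ at $\eta=1/4$.

*The bound $Q^{4+\log_2D}$.* Let $n\ge1$ be the least integer with $Q^{2^n}>N$. Then $n\le1+\log_2D$ and $Q^{n+1}\le Q^{2^n}\le N^2$.

Suppose that $Z_i(Q^{n+1})\ge Qp$. Apply Lemma 9(a) at $\beta=Q^{n+1},Q^n,\dots,Q^2$ in turn. This gives $Z_i(Q)\ge Q^{2^n}p>1$, which is impossible. Therefore $Z_i(Q^{n+1})<Qp$, and Lemma 8 yields
$$P_i\le(1+e^4\kappa Q^{n+2})\,p\le Q^{n+3}p\le Q^{4+\log_2D}p .$$

*The bound $Q^{121\kappa^2}$.* Take $\eta=1/(16\kappa^2)$, so that $q=64\kappa^6Q\le Q^7$. Let $\beta_j$ be the largest $\beta\in[0,N^2]$ with $Z_j(\beta)\ge2p$, or zero if there is none. Choose $i$ to maximize
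$$\beta_j\,q^{16|y_j-y_1|^2}.$$
We claim that $\beta_i<3\ell q$. If not, apply Lemma 9 at $\beta=\beta_i$ and consider
$$\Delta=|y_J-y_1|^2-|y_i-y_1|^2=|y_J-y_i|^2+2\langle y_i-y_1,\,y_J-y_i\rangle .$$
We have $\mathbb P(J=i)=m_i/Z_i(\beta)\le1/2$. Proposition 7 gives $|\mathbb E(y_J-y_i)|\le\sqrt{2\ell}/\beta$. Hence
$$\mathbb E\Delta\ge\tfrac12-2\kappa\sqrt{2\ell}/\beta\ge\tfrac14 .$$
On the other hand, Lemma 9(b) gives $\beta_J\ge\beta_i/q$ with probability at least $1-2\eta$. On that event the choice of $i$ forces $\Delta\le1/16$. Since $\Delta\le\kappa^2$ always, $\mathbb E\Delta\le1/16+2\eta\kappa^2=3/16$. This contradiction proves the claim.

Consequently every $\beta_j$ is less than $\beta_*=3\ell q^{1+16\kappa^2}$. If $\beta_*\le N^2$, then $Z_j(\beta_*)<2p$ and we use Lemma 8. Otherwise we use (A.4). In both cases,
$$P_j\le(1+2e^4\kappa\beta_*)\,p\le Q^{2+7(1+16\kappa^2)}p\le Q^{121\kappa^2}p.\qquad∎$$

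The first bound used separation only through the second inequality in (A.5). That inequality and $p\ge1/N$ remain true if $p$ is the largest mass assigned to a subset of the data of diameter less than one. This proves the remark on near-duplicates.

### A.3 The Lower Bounds

If a cell lies in a slab $\{|\langle x,e\rangle|\le h\}$ with $|e|=1$ and $h\le1/2$, then
$$P_j\ge m_j/(2h).\tag{A.8}$$
Indeed, the divergence theorem for the field $\langle x,e\rangle e$ gives $\int_{\mathcal L_j}(1-\langle x,e\rangle^2)\,d\mu\le hP_j$.

**Proof of Theorem 2(a).** Let $L=\lfloor\log_2(d+1)\rfloor-1$, so that $L\ge\max\{1,\log_2d-2\}$. Unused coordinates change neither masses nor perimeters, so we may assume $d=2^{L+1}-1$.

The dataset is the grid $\{-K,\dots,K\}^d$, with $\kappa=2K\sqrt d$ and $K\to\infty$. Split the coordinates into blocks $l=0,\dots,L$ of sizes $2^l$, and put $w_i=K^{l-L}$ for $i$ in block $l$. Define
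$$\theta=\frac{(L+3)\log K}K,\qquad h(y)=\frac{K^{-L}}{2d}\sum_i\cosh(\theta y_i),\qquad\psi(y)=\sum_i\sqrt{w_i^2y_i^2+h(y)^2}.$$
In this proof, subscripts on $x$ and $y$ denote coordinates. Give the grid point $y$ the potential $-\psi(y)$. Since $\psi$ is smooth and strictly convex, the cell of $y$ contains a neighborhood of $\nabla\psi(y)$. The potential is therefore regular. On that cell,
$$\psi(y)-\psi(y-e_i)\le x_i\le\psi(y+e_i)-\psi(y),\tag{A.9}$$
where each inequality holds whenever the corresponding neighbor is in the grid. We show that every cell has mass at most $K^{o(1)}\prod_iw_i$.

*Cells with $h(y)\ge K$.* Choose $i$ to maximize $|y_i|$, and assume $y_i>0$ by symmetry. The $i$-th term of $h(y)$ is at least $h(y)/d$. So for large $K$,
$$h(y)-h(y-e_i)\ge\theta h(y)/(2d).$$
Since $w_j|y_j|\le K\le h(y)$ for all $j$, each term of $\psi$ increases by at least a third of this amount from $y-e_i$ to $y$. By (A.9), the cell lies in $\{x_i\ge\log K/(2d)\}$. Its mass is thus smaller than any fixed power of $K$.

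*Cells with $h(y)<K$.* Boundary points of the grid have $h\ge K^3/(4d)$, so $y$ is an interior point. From $|\partial_ih|\le\theta h$ and $|\partial_i^2h|\le\theta^2h$ we get
$$|\partial_i\psi|\le w_i+d\theta h,\qquad\partial_i^2\psi\le w_i^2/h+2d\theta^2h .$$
Also, $h$ changes by a factor $1+o(1)$ over a unit step. Write $h(y)=K^{\tau-L}$, where $\tau<L+1$. For $i$ in block $l$, the interval (A.9) then has length at most $w_iK^{\chi(\tau-l)+o(1)}$, uniformly in $y$, where
$$\chi(s)=\begin{cases}0,&s\le0,\\-s,&0\le s\le1,\\s-2,&s\ge1.\end{cases}$$
The first case uses the bound on $\partial_i\psi$, and the other two use the bound on $\partial_i^2\psi$.

The sum $\sum_{l=0}^L2^l\chi(\tau-l)$ vanishes for $\tau\le0$ and is linear between consecutive integers. At an integer $1\le\tau\le L+1$ it equals
$$\sum_{s=1}^\tau2^{\tau-s}(s-2)=-\tau .$$
It is therefore nonpositive for all $\tau\le L+1$. The cell has volume, and hence mass, at most $K^{o(1)}\prod_iw_i$.

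*The central cell.* Since $h(y)\ge h(0)=K^{-L}/2$, every grid point satisfies $\psi(y)-\psi(0)\ge\frac12\sum_iw_i|y_i|$. The cell of $0$ thus contains $\prod_i[-w_i/2,w_i/2]$, and its mass is at least $K^{-o(1)}\|m\|_\infty$.

For the coordinate $i$ in block $0$, (A.9) confines this cell to $|x_i|\le2K^{-L}$. By (A.8), its perimeter is at least $K^{L-o(1)}\|m\|_\infty$. ∎

**Proof of Theorem 2(b).** Write $d=2^{L+1}$ with $L\ge2$, and view $x\in\mathbb R^d$ as $2^L$ planar blocks $x_a\in\mathbb R^2$. Let $U$ be the vertex set of a regular $n$-gon on the unit circle. The dataset is the union of the layers
$$Y_0=\{0\},\qquad Y_l=(2^lU)^{2^l}\times\{0\}^{2^L-2^l}\quad(1\le l\le L).$$
It has $N=1+\sum_{l=1}^Ln^{2^l}$ points, with $\delta\ge8/n$ and $R\le2^{1+3L/2}$. This gives the stated bounds on $N$ and $\kappa$.

Rotating individual blocks by multiples of $2\pi/n$ preserves $\mu$ and acts transitively on each layer. By uniqueness, $g^\star$ equals a constant $-h_l$ on $Y_l$, and we normalize $h_0=0$. The best score in layer $0$ is $f_0=0$. The best score in layer $l\ge1$ is
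$$f_l=2^ls_l-h_l,\qquad s_l(x)=\sum_{a\le2^l}\max_{\omega\in U}\langle x_a,\omega\rangle .$$
Almost everywhere, $f_l+h_l$ is strictly increasing in $l$. Since every layer receives positive mass, $0<h_1<\dots<h_L$.

Let $S_l$ be the union of the cells of layers $0,\dots,l$. Let $B_l=\{2^is_i\le h_i\text{ for all }i\ge l\}$. For $1\le l\le L$, we have
$$B_l\subseteq S_{l-1},\qquad\mu(S_{l-1})/\mu(S_l)\le2n^{-2^{l-1}},\tag{A.10}$$
where the second statement holds because all cells have equal mass.

*Comparing consecutive layers.* Fix $1\le l<L$. On $S_l$ we have $f_{l+1}\le\max_if_i\le2^ls_{l+1}$. This forces $2^ls_{l+1}\le h_{l+1}$, and hence $2^is_i\le h_i+h_{l+1}$ for every $i>l$.

For each $i>l$ in turn, multiply the first $2^i$ blocks by $(1+h_{l+1}/h_i)^{-1}$. These contractions send $S_l$ into $B_{l+1}$. Multiplying the first $2^l$ blocks by $h_l/h_{l+1}$ then sends $B_{l+1}$ into $B_l$.

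A linear contraction $T$ satisfies $\mu(TS)\ge|\det T|\,\mu(S)$. Together with (A.10), this gives
$$2n^{-2^{l-1}}\ge\Big(\frac{h_l}{h_{l+1}}\Big)^{2^{l+1}}\exp\Big(-\sum_{i>l}2^{i+1}\frac{h_{l+1}}{h_i}\Big).$$
If $h_{i+1}\ge4h_i$ for all $l<i<L$, the sum is at most $2^{l+3}$. Taking roots, for $n\ge n_0$,
$$h_l/h_{l+1}\le2e^4n^{-1/4}\le1/4 .$$
By downward induction from $l=L-1$, this holds for every $1\le l<L$.

*The central cell.* By (A.10), $\mu(B_L)\le1/2$. Markov's inequality then gives $h_L\le2\int2^Ls_L\,d\mu\le3\cdot4^L$. Therefore
$$h_1\le12\,(8e^4n^{-1/4})^{L-1},$$
which is at most $1/2$ for large $n_0$. On the cell of $0$ we have $|x_1|\le2s_1\le h_1$. By (A.8), its perimeter is at least
$$\frac1{2h_1N}\ge\frac{(cn)^{(L-1)/4}}N .$$
Since $L-1=\log_2d-2$, this is the claim. ∎

### A.4 Proofs of the Consequences

Put $\Gamma=\Lambda/\delta$ and $\operatorname{osc}v=\max_jv_j-\min_jv_j$. Theorem 1 gives $H_{jj}\le\Gamma\|m\|_\infty$. Since $H$ is a Laplacian, $\|Hv\|_\infty\le\Gamma\|m\|_\infty\operatorname{osc}v$. Grönwall's inequality along a segment yields
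$$\|m(g+v)-m(g)\|_\infty\le\big(e^{\Gamma\operatorname{osc}v}-1\big)\|m(g)\|_\infty.\tag{A.11}$$
This holds first for segments with finitely many irregular points, and then for all $g,v$ by continuity.

**Proof of Corollary 3.** The matrix $-\nabla^2F_\varepsilon$ is a Laplacian, so its norm is at most twice its largest diagonal entry. Differentiating the softmax bounds each diagonal entry by $\|m_\varepsilon\|_\infty/\varepsilon$. This suffices when $\varepsilon\Gamma\ge1/(20\ell)$.

For smaller $\varepsilon$, use the Gumbel-max identity $m_\varepsilon(g)=\mathbb E\,m(g+\varepsilon\xi)$, where $\xi$ has independent standard Gumbel entries. We have
$$\mathbb Ee^{\operatorname{osc}\xi/4}\le\sum_{j,k}\mathbb Ee^{(\xi_j-\xi_k)/4}\le2N^2\le e^{2\ell}.$$
Jensen's inequality gives $\mathbb Ee^{\varepsilon\Gamma\operatorname{osc}\xi}\le e^{8\varepsilon\Gamma\ell}\le3/2$. By (A.11), $\|m_\varepsilon(g)-m(g)\|_\infty\le\frac12\|m(g)\|_\infty$. The $j$-th diagonal entry is therefore
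$$\mathbb EH_{jj}(g+\varepsilon\xi)\le\tfrac32\Gamma\|m(g)\|_\infty\le3\Gamma\|m_\varepsilon(g)\|_\infty.\qquad∎$$

**Proof of Corollary 4.** On $\mathcal G$ we have $\max_jH_{jj}\le2\Gamma/N$, so $\lambda_{\max}(H)\le4\Gamma/N$. For the spectral gap we use a Cheeger argument, as do Kitagawa et al. (2019).

By Gaussian isoperimetry, a set of measure $t$ has perimeter at least $\sqrt{2/\pi}\,\min\{t,1-t\}$. Apply this to the union of the cells indexed by a set $S$ with $|S|\le N/2$. The edges leaving $S$ then have total weight at least $h|S|$, where $h=1/(\sqrt{2\pi}NR)$. The discrete Cheeger inequality gives
$$\lambda_2(H)\ge\frac{h^2}{2\max_jH_{jj}}\ge\frac1{8\pi N\Gamma R^2}.$$
Since $\Gamma R=\kappa\Lambda$, the bound on the condition number follows.

Now let $\rho=N/(8\Gamma)$ and $v=\rho(b-m(g))$, so that $\Gamma\operatorname{osc}v\le1/4$. Because $Hb=0$, we have
$$m(g+tv)=\Big(I-\rho\int_0^tH(g+sv)\,ds\Big)m(g)$$
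for $t\le1$, as long as all masses remain positive. By (A.11), $\rho H_{jj}\le e^{1/4}/4$ along the segment. The matrix in parentheses is therefore doubly stochastic, and the whole segment stays in $\mathcal G$.

At $t=1$ this matrix is symmetric and fixes $b$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[\,1/2,\ 1-1/(64\pi\kappa^2\Lambda^2)\,]$, which proves the contraction. ∎

**Proof of Corollary 5.** Up to null sets, the rule must return $j$ on $\mathcal L_j(g^\star-\zeta e_j)$, and it can return $j$ only on $\mathcal L_j(g^\star+\zeta e_j)$. Thus
$$m_j(g^\star-\zeta e_j)\le\tilde m_j\le m_j(g^\star+\zeta e_j).$$
Apply (A.11) to both sides. ∎
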